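# Minimax Limits of Inference with Expectile Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal limit stated by Lin, Shen and Lu for expectile neural networks is centered at a random quantity. We ask how large the sieve can be if the center is to be the true average expectile. Fix the dimension $d$ and a level $\tau\ne1/2$. Let the expectile function be a bounded sigmoid network with $r_n$ units, output weight bound $V_n\le n$ and inner weight bound $M_n$. Let the errors be conditionally sub-Gaussian, with conditional mass $O(t^\kappa)$ on $[-t,t]$, where $0\le\kappa\le1$. Up to logarithmic factors, we prove that the minimax error for the average expectile is
$$n^{-1/2}+(D_n/n)^{(1+\kappa)/2},\qquad D_n=\min\{n,\ r_n,\ (nV_n^2)^{d/(2d+1)},\ M_n^d\}.$$
The rate is attained by a corrected network estimator that needs no smoothness of the error law in the covariates. For errors that are independent of the covariates and have a bounded density, we show that the critical width for root-$n$ estimation is $\sqrt n$ up to a logarithm, provided the weight bounds are large enough.

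**keywords: neural networks, method of sieves, expectiles, minimax lower bound, normality**

## I. Introduction

Neural networks are a standard tool for prediction, but less is known about the inference they can support. Consider the regression model
$$Y_i=f_0(X_i)+\epsilon_i,$$
where $f_0$ is the conditional $\tau$-expectile [1]. An expectile neural network (ENN) $\hat f_n$ minimizes an asymmetric squared loss over a sieve of networks with $r_n$ hidden units. Lin, Shen and Lu [2], following work on least squares [3], impose the growth condition $r_n\log r_n=o(n)$. They state a normal limit, with variance $\operatorname{Var}f_0(X)$, for
$$\frac1{\sqrt n}\sum_{i=1}^n\{\hat f_n(X_i)-P\hat f_n\}.$$
The center $P\hat f_n$ depends on the sample. For inference about the population, one would like to replace it by $\theta=Pf_0$.

If $\tau=1/2$, the sample mean estimates $\theta$ at rate $n^{-1/2}$ whatever the size of the sieve. We show that every other level is different. Under the conditions of Section II, with $\kappa$ and $D_n$ as in the abstract, we prove the following.

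* The minimax error over all estimators is $n^{-1/2}+(D_n/n)^{(1+\kappa)/2}$ up to logarithms. Root-$n$ estimation therefore ends at $D_n\approx n^{\kappa/(1+\kappa)}$, far inside the growth condition of [2].
* If $V_n$ is fixed and $r_n,M_n\ge\sqrt n$, the minimax error is $O(n^{-1/2})$ if and only if $\kappa\ge d/(d+1)$. These sieves lie in a single Donsker class, so the Donsker property used in [2] is not enough.
* Even if the errors are independent of the covariates and have a smooth density, uniform root-$n$ estimation is impossible when $r_n/\sqrt n\to\infty$, $V_n\ge r_n$ and $M_n\ge n^3$.

The closest positive result we know is by Yadlowsky et al. [4], for whom averages of conditional expectiles arise as bounds on treatment effects. They prove normality when the nuisance functions, including a weight determined by $\mathbb P(\epsilon<0\mid X)$, are estimated at rate $o_p(n^{-1/4})$. We use the same form of score but assume nothing about this weight. In mean regression, such assumptions can be removed by balancing weights; see Hirshberg and Wager [5] and Gu et al. [6], who also prove a matching lower bound in the partially linear model. Their arguments use weights that do not depend on the responses being weighted. For expectiles, the quantities to be balanced contain the signs of the residuals, so we choose the weights sequentially.

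Our main lower bound uses the moment matching method of Lepski, Nemirovski and Spokoiny [7]. We construct a linear family of laws whose expectile is not smooth in the parameter, and then realize the alternatives within all three constraints of the sieve. We do not determine the exact power of the logarithm, and we make no claim about computing time.

Section II describes the model. Sections III, IV and V give a uniform law of large numbers, consistency and normality. Section VI proves the lower bounds.

## II. Expectile neural networks

We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$. Put
$$w(z)=|\tau-\mathbf 1\{z<0\}|,\qquad \psi(z)=w(z)z,\qquad L_\tau(z)=w(z)z^2,$$
and let $\underline\tau\le\bar\tau$ be the two values of $w$. The conditional expectile is defined by $E[\psi(\epsilon)\mid X]=0$, where $\epsilon=Y-f_0(X)$. If $\epsilon$ is independent of $X$, this is the regression model of [2] with the regression function shifted by a constant. Since $L_\tau'=2\psi$,
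$$\underline\tau g^2\le L_\tau(z-g)-L_\tau(z)+2\psi(z)g\le g^2. \tag{1}$$

With $\sigma(z)=1/(1+e^{-z})$, the sieve is
$$\mathcal F_n=\Big\{f=\alpha_0+\sum_{j=1}^{r_n}\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j}):\ \sum_{j=0}^{r_n}|\alpha_j|\le V_n,\ \max_j\sum_{l=0}^d|\gamma_{l,j}|\le M_n,\ \|f\|_\infty\le1\Big\}.$$
This is the sieve of [2], restricted to functions bounded by one on the cube. It is compact, so a measurable empirical risk minimizer exists. Throughout, $r_n\ge1$, $M_n\ge1$ and $4\le V_n\le n$.

Fix $\kappa\in[0,1]$ and a constant $B\ge10$ that is sufficiently large in terms of $\tau$. We use two conditions.

* **(A1)** $\|f_0\|_\infty\le1$ and $E[\exp(\epsilon^2/B^2)\mid X]\le2$.
* **(A2)** $\mathbb P(|\epsilon|\le t\mid X)\le Bt^\kappa$ for all $t>0$.

Condition (A2) is no restriction when $\kappa=0$. A conditional density bounded by $B/2$ gives $\kappa=1$. Let $\mathcal P_n$ be the set of laws that satisfy (A1), (A2) and $f_0\in\mathcal F_n$. The minimax error for $\theta=Ef_0(X)$ is
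$$R_n=\inf_{\tilde\theta}\sup_{P\in\mathcal P_n}E|\tilde\theta-\theta|.$$
Define
$$D_n=\min\{n,\ r_n,\ (nV_n^2)^{\frac d{2d+1}},\ M_n^d\},\qquad n\delta_n^2=\min\{n,\ r_n\log n,\ (nV_n^2)^{\frac d{2d+1}},\ (M_n\log n)^d\}.$$
Then $1\le D_n\le n\delta_n^2\le D_n(\log n)^d$.

The positive constants $c,C$, and the meaning of "large $n$" in Section VI, depend only on $d,\tau,\kappa,B$. We write $\|\cdot\|$ for the $L^2(P_X)$ norm and $\|\cdot\|_m$ for the empirical norm on $m$ points.

## III. Uniform law of large numbers

We first approximate a hidden unit by a polynomial.

**Lemma 1.** *Let $1\le M\le n$. There is a space of polynomials of dimension at most $C(M\log n)^d$ that approximates, within $n^{-4}$ on $[0,1]^d$, every unit $\sigma(\gamma^Tx+\gamma_0)$ with $\sum_{l=0}^d|\gamma_l|\le M$.*

*Proof.* The function $\sigma(Mz)$ is analytic and bounded by one for $|\operatorname{Im}z|\le1/M$. This strip contains the Bernstein ellipse with parameter $1+1/M$. By Bernstein's theorem [8, Theorem 8.2], the error of approximation of degree $k$ on $[-1,1]$ is at most $2M(1+1/M)^{-k}$. Take $k=\lceil12M\log n\rceil$ and $z=(\gamma^Tx+\gamma_0)/M$. ∎

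Let $\mathcal H=\mathcal F_n-\mathcal F_n$. We state the uniform law in the offset form of [9].

**Theorem 1.** *Let $n/3\le m\le n$ and $x_1,\dots,x_m\in[0,1]^d$. Let $\xi_1,\dots,\xi_m$ be independent and centered, with $E\exp(\xi_i^2/A^2)\le2$. For every $\lambda>0$,*
$$E\sup_{h\in\mathcal H}\Big\{\frac1m\sum_{i=1}^m\xi_ih(x_i)-\lambda\|h\|_m^2\Big\}\le C(d,A,\lambda)\,\delta_n^2 .$$

*Proof.* Constants in this proof may depend on $A$ and $\lambda$. Let $Z(t)$ be the supremum of $m^{-1}\sum\xi_ih(x_i)$ over $\{h\in\mathcal H:\|h\|_m\le t\}$. We claim that
$$\{EZ(t)^4\}^{1/4}\le C\delta_nt\qquad(t\ge\delta_n). \tag{2}$$
If $\delta_n=1$, this follows from Cauchy–Schwarz. Suppose that $\delta_n<1$. Since $|h|\le2$, we may take $t\le2$.

Let $N(\eta)$ be the covering number of the above set in $\|\cdot\|_m$. Apply Dudley's inequality [10, Section 2.2] to an $n^{-1}$-net, and Cauchy–Schwarz to the remainder. This gives
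$$\{EZ(t)^4\}^{1/4}\le\frac Cn+\frac C{\sqrt n}\int_{n^{-2}}^t\sqrt{\log 2N(\eta)}\,d\eta. \tag{3}$$
We have three entropy bounds on the range of integration.

First, each unit is a mixture of indicators of half-spaces. The proper half-spaces form $2d$ classes of the form $\{\pm x_l+\text{an affine function of the other coordinates}>0\}$, each of VC dimension at most $d$. Their covering number is therefore at most $C\eta^{-2d}$ [10, Theorem 2.6.4]. The convex hull of a bounded class with covering number $O(\eta^{-v})$ has entropy $O(\eta^{-2v/(v+2)})$ [10, Theorem 2.6.9]. Hence
$$\log N(\eta)\le C(V_n/\eta)^{2d/(d+1)}.$$

Second, the units form a VC-subgraph class, with covering number at most $(C/\eta)^C$. Covering each unit and the $\ell^1$ ball of output weights gives $\log N(\eta)\le Cr_n\log n$.

Third, if $M_n\le n$, Lemma 1 places the set within $2n^{-3}$ of a ball of radius $2t$ in the polynomial space. Hence $\log N(\eta)\le C(M_n\log n)^d\log(Ct/\eta)$.

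Insert into (3) the bound that corresponds to the minimum defining $\delta_n$. The last two bounds give (2) directly. The first gives
$$Cn^{-1/2}V_n^{d/(d+1)}t^{1/(d+1)}=C\delta_n^{(2d+1)/(d+1)}t^{1/(d+1)}\le C\delta_nt .$$
This proves (2).

Finally, split $\mathcal H$ into dyadic shells and use $(z-a)_+\le z^4/a^3$. The expectation in the theorem is at most
$$EZ(\delta_n)+\sum_{j\ge1}\frac{EZ(2^j\delta_n)^4}{(\lambda4^{j-1}\delta_n^2)^3}\le C\delta_n^2.\qquad∎$$

## IV. Consistency

Let $f^*$ minimize $\|f-f_0\|$ over $\mathcal F_n$, and put $\rho_n=\|f^*-f_0\|$.

**Theorem 2.** *Assume (A1). If $\hat f$ minimizes $\sum_{i=1}^mL_\tau(Y_i-f(X_i))$ over $\mathcal F_n$, where $n/3\le m\le n$, then*
$$E\|\hat f-f_0\|^2\le C(\delta_n^2+\rho_n^2).$$

*Proof.* Put $\hat h=\hat f-f^*$. Comparing the empirical risks of $\hat f$ and $f^*$ by (1) gives
$$\underline\tau\|\hat f-f_0\|_m^2\le\frac2m\sum\psi(\epsilon_i)\hat h(X_i)+\|f^*-f_0\|_m^2 .$$
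Since $\|\hat f-f_0\|_m^2\ge\frac12\|\hat h\|_m^2-\|f^*-f_0\|_m^2$, we obtain
$$\frac{\underline\tau}4\|\hat h\|_m^2\le\Big\{\frac2m\sum\psi(\epsilon_i)\hat h(X_i)-\frac{\underline\tau}4\|\hat h\|_m^2\Big\}+2\|f^*-f_0\|_m^2 .$$
Theorem 1, applied given the covariates, shows that $E\|\hat h\|_m^2\le C(\delta_n^2+\rho_n^2)$.

Next, symmetrization with an independent sample and Rademacher signs $\xi_i$ gives
$$E\sup_{\mathcal H}\{\|h\|^2-3\|h\|_m^2\}\le2E\sup_{\mathcal H}\Big\{\frac2m\sum\xi_ih(X_i)^2-\|h\|_m^2\Big\}\le2E\sup_{\mathcal H}\Big\{\frac8m\sum\xi_ih(X_i)-\|h\|_m^2\Big\}.$$
The second step is the contraction inequality, applied one sign at a time, with $|h|\le2$. By Theorem 1 the right side is at most $C\delta_n^2$. Thus $E\|\hat h\|^2\le C(\delta_n^2+\rho_n^2)$, and the triangle inequality completes the proof. ∎

## V. Normality

We correct the ENN by a weighted average of its residuals. Each weight may depend on earlier responses only, a device used for adaptive linear models in [11]. The next lemma combines the intermediate value argument of defensive forecasting [12] with a Rademacher potential [13].

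**Lemma 2.** *Let $n/3\le m\le n$. There are measurable rules that choose $a_i\in[1/\bar\tau,1/\underline\tau]$ from $x_1,\dots,x_m$ and $W_1,\dots,W_{i-1}$ with the following property. For every sequence $W_i\in\{\underline\tau,\bar\tau\}$, the numbers $t_i=a_iW_i-1$ satisfy*
$$\Big|\frac1m\sum t_ih(x_i)\Big|\le\|h\|_m^2+C\delta_n^2\quad(h\in\mathcal H),\qquad\Big|\frac1m\sum t_ia_i\Big|\le C\delta_n. \tag{4}$$

*Proof.* Put $c_0=\bar\tau/\underline\tau$, so that always $|t_i|\le c_0$. With Rademacher signs $\xi_j$, define
$$U_i=E_\xi\sup_{h\in\mathcal H}\Big\{\sum_{j\le i}t_jh(x_j)+c_0\sum_{j>i}\xi_jh(x_j)-m\|h\|_m^2\Big\}+\delta_n\Big\{\Big(\sum_{j\le i}t_ja_j\Big)^2+\frac{(m-i)c_0^2}{\underline\tau^2}\Big\}^{1/2}.$$
Theorem 1 and $n\delta_n^2\ge1$ give $U_0\le Cm\delta_n^2$.

At step $i$, write $U(t,a)$ for $U_i$ with $(t_i,a_i)$ replaced by free variables. This function is continuous, and it is convex in $t$. For every admissible $a$,
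$$U(0,a)\le\tfrac12\{U(c_0,a)+U(-c_0,a)\}\le U_{i-1}.$$
The second inequality is an identity for the first term of $U_i$, and it follows from concavity of the square root for the second term.

Put $S(a)=U(c_0,a)-U(-c_0,a)$, and use the first of these rules that applies.

* If $S(1/\underline\tau)\le0$, take $a_i=1/\underline\tau$. Then $t_i\in[0,c_0]$.
* If $S(1/\bar\tau)\ge0$, take $a_i=1/\bar\tau$. Then $t_i\in[-c_0,0]$.
* Otherwise $S$ changes sign. Take $a_i$ to be its smallest zero. Then $t_i\in[-c_0,c_0]$.

In each case $U(\cdot,a_i)\le U_{i-1}$ at both ends of the stated interval. Convexity gives $U_i\le U_{i-1}$ for either value of $W_i$.

Hence $U_m\le Cm\delta_n^2$. Both terms of $U_m$ are nonnegative and $\mathcal H$ is symmetric, so (4) follows. ∎

Split the sample into two halves whose sizes differ by at most one. For each half, let $\hat f$ be the ENN fitted on the other half, and apply Lemma 2 with $W_i=w(Y_i-\hat f(X_i))$. Define
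$$T_i=\hat f(X_i)+a_i\psi(Y_i-\hat f(X_i)),\qquad\hat\theta_n=\frac1n\sum_{i=1}^nT_i .$$
This estimator does not use $\kappa$ or $B$. For $\tau=1/2$ it is the sample mean. Let $b(x)=E[w(\epsilon)\mid X=x]$.

**Theorem 3.** *Under (A1) and (A2),*
$$E|\hat\theta_n-\theta|\le C\big(n^{-1/2}+\delta_n^{1+\kappa}+\rho_n\big).$$
*Suppose also that the law of $(X,Y)$ is fixed, that $r_n,M_n\to\infty$, and that $\delta_n^{1+\kappa}+\rho_n=o(n^{-1/2})$. Then*
$$\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}N\Big(0,\ \operatorname{Var}f_0(X)+E\frac{\psi(\epsilon)^2}{b(X)^2}\Big),$$
*and the sample variance of the $T_i$ is consistent for this variance.*

*Proof.* Work within one half, of size $m$, and put $e_i=f_0(X_i)-\hat f(X_i)$. Then
$$T_i=f_0(X_i)+a_i\psi(\epsilon_i)+t_ie_i+a_i\{W_i-w(\epsilon_i)\}\epsilon_i. \tag{5}$$
Given the other half and all covariates, the terms $a_i\psi(\epsilon_i)$ are martingale differences with bounded variance. So the average of the first two terms of (5) is within $Cn^{-1/2}$ of $\theta$ in mean.

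For the third term, write $f_0-\hat f=(f^*-\hat f)+(f_0-f^*)$. By (4), Theorem 2 and $\rho_n\le1$,
$$E\Big|\frac1m\sum t_ie_i\Big|\le C(\delta_n^2+\rho_n).$$

The last term vanishes unless $e_i\ne0$ and $|\epsilon_i|\le|e_i|$. By (A2), Jensen's inequality and Theorem 2, its mean absolute value is at most
$$CE|e_i|^{1+\kappa}\le C(\delta_n^{1+\kappa}+\rho_n).$$
This proves the first assertion.

The additional assumptions force $\kappa>0$, and they make the averages of the last two terms of (5) $o_p(n^{-1/2})$. Put $b_i=b(X_i)$. Because $a_i$ uses only earlier responses from its half,
$$E\{(a_iw(\epsilon_i)-1)(a_i-1/b_i)\}=E\{b_i(a_i-1/b_i)^2\}.$$
Therefore
$$\frac{\underline\tau}m\sum E(a_i-1/b_i)^2\le E\Big|\frac1m\sum t_ia_i\Big|+E\Big|\frac1m\sum\frac{t_i}{b_i}\Big|+\frac Cm\sum\mathbb P\{W_i\ne w(\epsilon_i)\}. \tag{6}$$
The first term tends to zero by (4), and the third by (A2) and Theorem 2.

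For the second term, let $g$ be any fixed network. Then $\delta_ng\in\mathcal H$ for large $n$, so (4) gives $|m^{-1}\sum t_ig(X_i)|\le\delta_n(\|g\|_\infty^2+C)$. Networks are dense in $L^2(P_X)$ [14] and the $t_i$ are bounded. Approximating $1/b$ by $g$ shows that the second term also tends to zero.

Let $T_i^0=f_0(X_i)+\psi(\epsilon_i)/b_i$. By (6) and the orthogonality of martingale differences,
$$\sqrt n(\hat\theta_n-\theta)=n^{-1/2}\sum_{i=1}^n(T_i^0-\theta)+o_p(1),$$
and the central limit theorem applies. Equations (5) and (6) also give $n^{-1}\sum E(T_i-T_i^0)^2\to0$, which proves consistency of the sample variance. ∎

## VI. Lower bounds

We use a standard reduction to testing.

**Lemma 3.** *Let $\Pi_0,\Pi_1$ be priors whose mixture laws for the sample are at total variation distance at most $1/10$. Suppose that $\Pi_l(|\theta-\theta_l|>\Delta/4)\le1/10$ for $l=0,1$, where $\Delta=|\theta_0-\theta_1|$. Then, under one of the priors, any given estimator has error at least $\Delta/4$ with probability at least $0.35$.*

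*Proof.* Select the $\theta_l$ nearer to the estimator. The two error probabilities of this test sum to at least $0.9$. If the test errs under $\Pi_l$ and $|\theta-\theta_l|\le\Delta/4$, the estimation error is at least $\Delta/4$. ∎

In the next two lemmas, let $\tau>1/2$ and put
$$p=1+\kappa,\qquad c_\tau=(2\tau-1)/24,\qquad\Phi(u)=u+c_\tau u_+^p .$$
The inverse $\Phi^{-1}$ is 1-Lipschitz.

**Lemma 4.** *There are a law $Q_0$ on $[-1,1]$ and a function $s$, with $|s|\le20$ and $\int s\,dQ_0=0$, such that the following holds for $|u|\le1/20$. The law $dQ_u=(1+us)\,dQ_0$ has $\tau$-expectile $\Phi(u)$, and it gives mass at most $5t^\kappa$ to every interval of length $t>0$.*

*Proof.* Put $\beta=2\tau(1-\tau)$. Let $H$ be the measure on $[0,1/4]$ with
$$H([0,t])=\frac\beta{2\tau-1}\Big\{1-\frac1{1+c_\tau p\,(\Phi^{-1}(t))^\kappa}\Big\},\qquad0<t\le1/4 .$$
For $\kappa=0$ this is an atom at zero. Since $\beta c_\tau p/(2\tau-1)\le(1-\tau)/6$, the total mass $m_0$ of $H$ is at most $(1-\tau)/6$, and an interval of length $t$ has mass at most $t^\kappa/6$.

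Define $\ell$ by $(1-\tau)\ell=\frac34(1-\tau-m_0)+\int y\,dH$. Then $5/8\le\ell\le3/4$. Set
$$Q_0=\tau\,\mathrm{Unif}[-\ell-\tfrac18,-\ell+\tfrac18]+H+(1-\tau-m_0)\,\mathrm{Unif}[\tfrac12,1].$$
The Lipschitz function $G(t)=-\int\psi(y-t)\,dQ_0(y)$ vanishes at zero, by the choice of $\ell$. For $t\ne0$, its derivative is $\tau-(2\tau-1)Q_0((-\infty,t))$. This equals $\beta$ on $(-1/4,0)$ and $\beta/\Phi'(\Phi^{-1}(t))$ on $(0,1/4)$. Hence $G=\beta\Phi^{-1}$ on $[-1/4,1/4]$.

Now let
$$s(y)=\frac{16(1-\tau)}{1-\tau-m_0}\operatorname{sign}(y-\tfrac34)\,\mathbf 1_{[1/2,1]}(y).$$
Then $|s|<20$, $\int s\,dQ_0=0$, and $\int\psi(y-t)s(y)\,dQ_0(y)=\beta$ for $|t|\le1/4$. Thus
$$\int\psi(y-t)\,dQ_u(y)=\beta\{u-\Phi^{-1}(t)\},$$
which vanishes at $t=\Phi(u)$.

Outside $[0,1/4]$, the law $Q_u$ has a density bounded by $4$. An interval of length $t\le1$ therefore has mass at most $4t+t^\kappa/6\le5t^\kappa$. For $t>1$ the bound is trivial. ∎

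We now place perturbations of this family inside the sieve. Put
$$K=\lfloor D_n^{1/d}/(\log n)^4\rfloor,\qquad k=K^d,\qquad\mu=\tfrac1{20}\sqrt{k/n}.$$
Let $\varphi(x)=\prod_l\exp\{-1/(x_l(1-x_l))\}$ on $(0,1)^d$, and let $\varphi=0$ elsewhere. The functions $\varphi_j(x)=\varphi(Kx-j)$, $j\in\{0,\dots,K-1\}^d$, live on $k$ disjoint cells. For $v\in[-\mu,\mu]^k$, put
$$u_v=\sum_jv_j\varphi_j,\qquad g_v=\Phi(u_v)=\sum_j\{v_j\varphi_j+c_\tau(v_j)_+^p\varphi_j^p\}.$$
The ridge representation below follows the idea of embedding Sobolev spaces into network classes through the Radon transform [15].

**Lemma 5.** *Let $n$ be large and $K\ge1$. For every $v\in[-\mu,\mu]^k$ there is $f_v\in\mathcal F_n$ with $|f_v-g_v|\le n^{-2}$ on $[0,1]^d$.*

*Proof.* Write $g=g_v$ and $\Lambda=K(\log n)^{5/2}$, so that
$$\Lambda\log n\le D_n^{1/d}/\sqrt{\log n}. \tag{7}$$

*Removing high frequencies.* By Cauchy's estimate, the $q$-th derivatives of the univariate factors of $\varphi$ and $\varphi^p$ are bounded by $C^{q+1}(q!)^2$. Integration by parts then bounds the Fourier transforms of $\varphi$ and $\varphi^p$ by $C\exp(-c|\omega|^{1/2})$. Hence $|\hat g(\omega)|\le C\exp(-c|\omega/K|^{1/2})$.

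Let $g^\Lambda$ be the inverse transform of $\hat g\,\mathbf 1\{|\omega|\le\Lambda\}$. Then
$$\|g-g^\Lambda\|_\infty\le Ck\exp\{-c(\log n)^{5/4}\}\le n^{-3}.$$

*An integral of sigmoids.* In polar coordinates, $g^\Lambda(x)=\int_{S^{d-1}}F_\nu(\nu^Tx)\,d\nu$, where
$$F_\nu(z)=\frac1{2(2\pi)^d}\int_{-\Lambda}^\Lambda|t|^{d-1}\hat g(t\nu)e^{itz}\,dt .$$
For $d=1$, $d\nu$ is counting measure. Define the real function
$$q_\nu(y)=\frac1{2(2\pi)^d}\int_{-\Lambda}^\Lambda\frac{i\Lambda}\pi\sinh\Big(\frac{\pi t}\Lambda\Big)|t|^{d-1}\hat g(t\nu)e^{ity}\,dt .$$
The Fourier transform of $\sigma'$ is $\pi t/\sinh(\pi t)$. Thus $F_\nu'=q_\nu*\Lambda\sigma'(\Lambda\,\cdot)$, and
$$g^\Lambda(x)-g^\Lambda(0)=\iint q_\nu(y)\{\sigma(\Lambda(\nu^Tx-y))-\sigma(-\Lambda y)\}\,dy\,d\nu .$$
Plancherel's identity gives
$$\iint q_\nu(y)^2\,dy\,d\nu\le C\Lambda^{d+1}\int g^2\le C\mu^2\Lambda^{d+1}\le C\Lambda^{2d+1}/n\le CV_n^2/\log n, \tag{8}$$
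where the last step uses (7) and $D_n^{(2d+1)/d}\le nV_n^2$.

For $|y|>\sqrt d+1$, the expression in braces is at most $e^{-\Lambda(|y|-\sqrt d)}$ in absolute value. By (8) and Cauchy–Schwarz, this range contributes at most $n^{-3}$, and the integral of $|q_\nu(y)|$ over the remaining range is at most $V_n/2$. Also $|g^\Lambda(0)|\le n^{-3}$, since $g(0)=0$.

Discretize the remaining integral. We obtain a finite network within $4n^{-3}$ of $g$, with $\sum_{j\ge0}|\alpha_j|\le V_n$ and inner weights bounded by $C\Lambda\le\min(M_n,n)$.

*Reducing the width.* Replace each unit by its polynomial from Lemma 1. By Carathéodory's theorem, the resulting polynomial is a combination of at most $C(\Lambda\log n)^d$ of these polynomials, with the same constant $\alpha_0$ and no increase in the total absolute weight. By (7), this number is at most $r_n$.

Replace the selected polynomials by their units again. The two replacements cost at most $2V_nn^{-4}$, so the total error is at most $6n^{-3}\le n^{-2}$. Since $|g|\le2\mu$, the network is bounded by one. ∎

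**Theorem 4.** *Let $\tau\ne1/2$ and let $n$ be large. For every estimator $\tilde\theta$ there is a law in $\mathcal P_n$, with $X$ uniform and $|Y|\le1$, under which*
$$\mathbb P\Big(|\tilde\theta-\theta|\ge c\Big\{n^{-1/2}+\frac{(D_n/n)^{(1+\kappa)/2}}{(\log n)^{4d+3}}\Big\}\Big)\ge\frac13 .$$

*Proof.* Replacing $Y$ by $-Y$ exchanges $\tau$ and $1-\tau$, so we may assume $\tau>1/2$. For a function $u$ with $|u|\le1/20$, let $P_u$ be the law with $X$ uniform and $Y\mid X\sim Q_{u(X)}$. By Lemma 4, it satisfies (A1) and (A2), with $f_0=\Phi(u)$.

Apply Lemma 3 to the constants $u=0$ and $u=-c/\sqrt n$, with $c$ small. The $\chi^2$ divergence of the samples is at most $(1+400c^2/n)^n-1$, so we get the lower bound $cn^{-1/2}$. This suffices if $K=0$. We now assume $K\ge1$.

*The priors.* Choose $N\in\{\lceil\log n\rceil,\lceil\log n\rceil+1\}$ with $|\sin\{\pi(N-p)/2\}|\ge1/\sqrt2$. Under $\Pi_l$, take $P_{u_v}$ with $v_j=\mu\cos\vartheta_j$, where the $\vartheta_j$ are independent with density $\{1+(-1)^l\cos N\vartheta\}/\pi$ on $[0,\pi]$. The moments of $v_j$ of order less than $N$ agree under the two priors.

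*The targets are separated.* We have
$$\theta=\int g_v=\frac1k\sum_j\Big\{v_j\int\varphi+c_\tau(v_j)_+^p\int\varphi^p\Big\}.$$
Let $\theta_l$ be its mean under $\Pi_l$. Cauchy's beta integral and the reflection formula give
$$\int_0^{\pi/2}\cos^p\vartheta\,\cos N\vartheta\,d\vartheta=\frac{\Gamma(p+1)}{2^{p+1}}\,\frac{\Gamma((N-p)/2)}{\Gamma(1+(N+p)/2)}\,\sin\frac{\pi(N-p)}2 .$$
The absolute value is at least $cN^{-p-1}$. Since $p\le2$,
$$\Delta=|\theta_0-\theta_1|\ge c\mu^pN^{-3}\ge c(D_n/n)^{p/2}(\log n)^{-4d-3}.$$

If $\Delta<2n^{-1/2}$, the bound already proved suffices. Otherwise, the prior variance of $\theta$ is at most $4\mu^2/k=1/(100n)$, and Chebyshev's inequality gives the concentration condition of Lemma 3.

*The mixtures are close.* Condition on the cell to which each observation belongs. This allocation has the same law under both priors, and given it, each mixture is a product over cells.

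Suppose that cell $j$ contains $m$ observations, and put $z_i=\varphi_j(X_i)s(Y_i)$. Under $P_0$, the $z_i$ are independent, centered and bounded by $20$. Relative to $P_0$, the two mixture densities in this cell differ by
$$\sum_{|S|\ge N}\big(E_{\Pi_0}v_j^{|S|}-E_{\Pi_1}v_j^{|S|}\big)\prod_{i\in S}z_i ,$$
where $S$ runs over subsets of the observations in the cell. The products are orthogonal, so the squared $L^2$ norm of this difference is at most $4\sum_{l\ge N}\binom ml(k/n)^l$.

Since $m$ is binomial with parameters $n$ and $1/k$, we have $E\binom ml\le(n/k)^l/l!$. The mean squared norm is therefore at most $8/N!$. Summing over cells, the total variation distance is at most $k\sqrt{2/N!}$. This tends to zero because $k\le n$ and $N\ge\log n$.

*Passing to the sieve.* By Lemma 3, there is a $v$ such that $|\tilde\theta-\theta|\ge\Delta/4$ with probability at least $0.35$ under $P_{u_v}$. Take $f_v$ from Lemma 5 and put $u=\Phi^{-1}(f_v)$. Then $|u-u_v|\le n^{-2}$ and $P_u\in\mathcal P_n$.

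Replacing $P_{u_v}$ by $P_u$ changes $\theta$ by at most $n^{-2}$, and it changes the law of the sample by at most $10/n$ in total variation. Under $P_u$, the error is therefore at least $\Delta/5$ with probability at least $1/3$. ∎

**Corollary 1.** *For $\tau\ne1/2$ and large $n$,*
$$c\Big\{n^{-1/2}+\frac{(D_n/n)^{(1+\kappa)/2}}{(\log n)^{4d+3}}\Big\}\le R_n\le C\Big\{n^{-1/2}+(D_n/n)^{(1+\kappa)/2}(\log n)^d\Big\}.$$
*If $V_n$ is fixed and $r_n,M_n\ge\sqrt n$, then $R_n=O(n^{-1/2})$ if and only if $\kappa\ge d/(d+1)$.*

*Proof.* Combine Theorems 3 and 4, with $\rho_n=0$. In the second statement, $D_n/n$ and $\delta_n^2$ are both of exact order $n^{-(d+1)/(2d+1)}$, so the upper bound has no logarithm. Finally, $(1+\kappa)(d+1)\ge2d+1$ is equivalent to $\kappa\ge d/(d+1)$. ∎

For $\kappa=0$, the lower bound agrees, up to logarithms, with the rate at which Theorem 2 estimates the whole function $f_0$.

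The error laws in Theorem 4 depend on $X$. Our last result treats independent errors, as in the regression model of [2]. It uses the idea, familiar from variance estimation [16], of hiding a sparse signal in the noise.

**Theorem 5.** *Let $\tau\ne1/2$, $\sqrt n\le r_n\le V_n$ and $M_n\ge n^3$, and let $n$ be large. For every estimator $\tilde\theta$ there is a law in $\mathcal P_n$ under which*
$$\mathbb P\big\{|\tilde\theta-\theta|\ge c\,(r_n/n^2)^{1/3}\big\}\ge\frac13 .$$
*Under this law, $X$ is uniform, $\epsilon$ is independent of $X$, and $\epsilon$ is a mixture of at most two normal laws of unit variance.*

*Proof.* Let $Z$ be normal with unit variance and $\tau$-expectile zero. Let $q_0$ and $q_1$ be the densities of $Z$ and $Z+1/2$. Put
$$J=\lceil(nr_n)^{2/3}\rceil\ge n,\qquad\pi_n=\frac{\sqrt J}{12n}.$$
Then $\pi_n\asymp(r_n/n^2)^{1/3}\to0$ and $r_n/12\le\pi_nJ\le r_n/4$.

Under $\Pi_0$, let $Y$ be independent of $X$, with density $q=(1-\pi_n)q_0+\pi_nq_1$. This law belongs to $\mathcal P_n$. Under $\Pi_1$, draw independent Bernoulli$(\pi_n)$ variables $\zeta_1,\dots,\zeta_J$. Set $Y=Z+\zeta_j/2$ when the first coordinate of $X$ lies in $((j-1)/J,j/J]$.

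*The targets are separated.* Let $\Psi(t)=E\psi(Z+t)$. Its derivative is Lipschitz and at least $\underline\tau$, and it is strictly monotone because $\tau\ne1/2$. The expectile $\theta_0$ of $q$ solves
$$(1-\pi_n)\Psi(-\theta_0)+\pi_n\Psi(1/2-\theta_0)=0 .$$
Hence $\theta_0=\pi_n\Psi(1/2)/\Psi'(0)+O(\pi_n^2)$, and $\Psi(1/2)/\Psi'(0)\ne1/2$.

Under $\Pi_1$, the target $\sum\zeta_j/(2J)$ has mean $\theta_1=\pi_n/2$ and variance at most $\pi_n/J=o(\pi_n^2)$. Thus $\Delta\ge c\pi_n$, and the concentration condition of Lemma 3 holds.

*The mixtures are close.* For an observation in interval $j$, the likelihood ratio is $1+(\zeta_j-\pi_n)(q_1-q_0)/q$. Put $I=\int(q_1-q_0)^2/q\le2(e^{1/4}-1)<1$.

With an independent copy $\zeta'$, let $S_j=(\zeta_j-\pi_n)(\zeta_j'-\pi_n)$. Then $ES_j=0$, $|S_j|\le1$ and $ES_j^2\le\pi_n^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the divergence of the mixtures satisfies
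$$1+\chi^2=E\Big(1+\frac IJ\sum_jS_j\Big)^n\le\big(Ee^{nIS_1/J}\big)^J\le e^{n^2\pi_n^2/J}=e^{1/144}.$$
The total variation distance is below $1/10$, so Lemma 3 applies.

*Passing to the sieve.* With prior probability tending to one, $\sum\zeta_j\le r_n/2$. For such $\zeta$, the network
$$\frac12\sum_j\zeta_j\Big\{\sigma\Big(\frac{n^3}2\Big(x_1-\frac{j-1}J\Big)\Big)-\sigma\Big(\frac{n^3}2\Big(x_1-\frac jJ\Big)\Big)\Big\}$$
takes values in $[0,1/2]$ and belongs to $\mathcal F_n$. Its $L^1$ distance from the step function is at most $2n^{-2}$. Using it in place of the step function changes $\theta$ by $O(n^{-2})$ and the law of the sample by $O(n^{-1})$ in total variation. The result follows. ∎

Thus, for independent sub-Gaussian errors with a bounded density, Theorem 3 gives root-$n$ estimation uniformly over the sieve when $r_n\log n=O(\sqrt n)$. For $\tau\ne1/2$ and the weight bounds of Theorem 5, no estimator achieves this once $r_n/\sqrt n\to\infty$.
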